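# Exact size of the variational gap in ELBO maximization for probabilistic PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting a model by its Evidence Lower Bound (ELBO) amounts to penalizing the log-evidence by the error of the variational approximation. We compute this hidden penalty for probabilistic PCA with Gaussian approximations. Its worst-case order is $\sqrt n$, up to a term logarithmic in the dimension. When the dimension is proportional to $n$, it is $O(\log n)$ as long as each fitted component matches an outlying eigenvalue. With $q$ superfluous components, and above an explicit critical value of the tuning parameters, it is equivalent to an explicit constant times $q(q+1)^{3/4}n^{1/4}$. This changes the selected model. For a suitable prior variance, the ELBO retains a component when it exceeds the Baik–Ben Arous–Péché threshold by an explicit multiple of $n^{-1/4}$, and it discards weaker components for which the Bayes factor diverges.

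## 1. Introduction

The ELBO is used in model selection as a substitute for the log-evidence. Their difference, the variational gap, depends on the model, so it acts as a penalty that the statistician has not chosen. Chérief-Abdellatif (2018) proved that the ELBO-selected approximation estimates the distribution of the data at an adaptive rate. His example is probabilistic Principal Component Analysis (PCA), with the latent scores integrated out and an independent Gaussian approximation for each column of loadings. His argument never compares the ELBO with the evidence. We ask how large the gap is in that example, and which decisions it changes.

Earlier comparisons of this kind mostly concern fixed dimension, see Zhang and Yang (2024) for regular models and Bhattacharya et al. (2020) for singular ones. Katsevich and Rigollet (2024) control Gaussian approximations of nearly Gaussian posteriors, in dimension much smaller than the sample size. For probabilistic PCA, Drton et al. (2026) expand the evidence in fixed dimension and study the resulting information criterion in high dimension. The closest work is Nakajima et al. (2015). They analyse in high dimension a different bound, in which loadings and scores are approximated independently. That bound retains an eigenvalue only if it lies at a distance of order one from the bulk of the spectrum.

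The leading order of the evidence is known from the theory of spherical integrals (Guionnet and Maïda, 2005; Guionnet and Husson, 2022). Finer rank-one results are due to Onatski et al. (2013) and, for related spin glasses, to Baik and Lee (2016) and Lee and Lee (2026). Physicists also expect Gaussian approximations of such models to be correct at leading order (Mézard and Parisi, 1991). In this paper, we prove a non-asymptotic version of this principle and then find the exact size of the error. To our knowledge, the exponent $1/4$, its constant and the resulting selection threshold are new.

Section 2 fixes the notation. Section 3 gives the size of the gap, and Section 4 applies it to the choice of the number of components. The appendices contain the proofs.

## 2. Framework

We observe $X_1,\dots,X_n\in\mathbb R^d$. The matrix $S=\frac1n\sum_iX_iX_i^T$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. The noise variance is known, and we rescale it to one. Model $K$ consists of the distributions
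$$P_W=\mathcal N(0,WW^T+I_d),\qquad W\in\mathbb R^{d\times K}.$$
Under the prior $\Pi_K$, the entries of $W$ are independent $\mathcal N(0,s^2)$. The variational set $\mathcal F_K$ contains the laws with independent columns $\mathcal N(\mu_j,\Sigma_j)$, for arbitrary $\mu_j$ and $\Sigma_j\succ0$. In particular, $\mathcal F_1$ contains all nondegenerate Gaussians.

Let $\ell_n$ be the log-likelihood, normalized by $\ell_n(0)=0$, and let $\alpha\in(0,1]$. We set
$$\mathcal L(\rho)=\alpha\int\ell_n\,d\rho-\mathrm{KL}(\rho,\Pi_K),\qquad \mathrm{ELBO}(K)=\sup_{\rho\in\mathcal F_K}\mathcal L(\rho),\qquad Z_K=\int e^{\alpha\ell_n}d\Pi_K .$$
With $\pi^K_{n,\alpha}$ the tempered posterior, the **variational gap** is
$$\Gamma_K=\log Z_K-\mathrm{ELBO}(K)=\inf_{\rho\in\mathcal F_K}\mathrm{KL}(\rho,\pi^K_{n,\alpha}).$$
For the pure noise model, $\mathrm{ELBO}(0)=\log Z_0=0$.

## 3. Size of the variational gap

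Our first result holds for every dataset.

**Theorem 1.** *For all $1\le K\le d$ and $s>0$,*
$$\Gamma_K\le 2K^{3/2}\sqrt{\alpha n\lambda_1}+K^2\log\big(1+(1+s^2)(d+\alpha n\lambda_1)\big).$$
*If $K=\alpha=s=1$, $d=\lfloor\sqrt n\rfloor$ and $S=2I_d$, then $\Gamma_1\ge c\sqrt n$ for some $c>0$ and all large $n$.*

So the gap is negligible against the number $dK$ of parameters when $d\asymp n$ and $K,s,\lambda_1$ are bounded. For data drawn from the model, it is smaller still.

**Assumption.** *The numbers $\alpha$ and $K_0$ are fixed, and the following hold as $n\to\infty$.*

1. *$\gamma_n=d/n\to\gamma\in(0,\infty)\setminus\{1\}$.*
2. *$s$ is bounded and $\omega_n=1/(ns^2)\to\omega<\infty$. If $\omega=0$, then $\gamma<\alpha$.*
3. *The data are i.i.d. from $P_{W_0}$, with $W_0\in\mathbb R^{d\times K_0}$. The eigenvalues $\theta_1\ge\theta_2\ge\cdots$ of $W_0W_0^T$ are bounded, and for some $k\ge0$,*
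$$\liminf(\theta_j-\sqrt{\gamma_n})>0\quad(j\le k),\qquad n^{1/4}(\theta_j-\sqrt{\gamma_n})_+\to h_j<\infty\quad(j>k).$$

A spike $\theta_j$ creates a sample eigenvalue beyond the bulk edge $\lambda_+=(1+\sqrt{\gamma_n})^2$ when it exceeds $\sqrt\gamma$ (Baik et al., 2005). If the spikes are fixed and differ from $\sqrt\gamma$, then $k$ counts those above it and all $h_j$ vanish.

Let $p_n$ be the positive root of $\omega_np^2+(\alpha-\gamma_n)p=\alpha\lambda_+$, and let $p=\lim p_n$. Define
$$\delta_n=\alpha\Big(1-\frac1{p_n}\Big)-\frac{\sqrt{\gamma_n}}{1+\sqrt{\gamma_n}},\qquad \beta=\alpha+2\omega p,\qquad \kappa=\frac{\gamma^{1/4}\beta^{3/4}}{\pi\alpha^{3/2}(1+\sqrt\gamma)^2},\qquad \zeta_j=\frac{\alpha h_j^2}{\sqrt{\gamma\beta}}.$$
With $\psi(u)=u-1-\log u$, define also
$$g_q(u_1,\dots,u_q)=\min_{y\in(0,\infty)^q}\Big\{\frac12\sum_j\psi(u_jy_j)+\frac14\Big(\sum_jy_j\Big)^2+\frac14\sum_jy_j^2\Big\},$$
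$$J_q(a_1,\dots,a_q)=\int_0^\infty g_q(u+a_1,\dots,u+a_q)\sqrt u\,du\ \in(0,\infty).$$

**Theorem 2.** *Under the Assumption, fix $K$.*

*(i) If $K\le k$ or $\lim\delta_n<0$, then $\Gamma_K=O_P(\log n)$.*

*(ii) If $K=k+q$ with $q\ge1$, and $\delta_n\ge0$ for large $n$, then*
$$n^{-1/4}\,\Gamma_K\longrightarrow\kappa\,J_q(\zeta_{k+1},\dots,\zeta_K)\quad\text{in probability.}$$
*Moreover, with $\mathrm B$ the Beta function,*
$$J_q(0,\dots,0)=\tfrac4{21}\,\mathrm B\big(\tfrac14,\tfrac32\big)\,q(q+1)^{3/4}.$$

**Remark.** Take $s$ fixed, as in Chérief-Abdellatif (2018), and all $h_j=0$. Then $\beta=\alpha$, and $\lim\delta_n$ has the sign of $\alpha(2+\sqrt\gamma)-1$. The gap of an overfitted model therefore has a phase transition in the tempering parameter. It is at most logarithmic for $\alpha<1/(2+\sqrt\gamma)$. Above this value,
$$\Gamma_{k+q}\sim\frac{4\,\mathrm B(\frac14,\frac32)}{21\pi}\cdot\frac{q(q+1)^{3/4}\,d^{1/4}}{\alpha^{3/4}(1+\sqrt\gamma)^2}.$$

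**Remark.** Here is an informal reason for the exponent. Under the posterior, a superfluous column has variance about $n^{-1/3}i^{-2/3}$ along the $i$-th eigenvector of $S$, while its squared norm is fixed up to $n^{-1/2}$. A Gaussian can stabilize its norm only by capping its variances near $n^{-1/2}$. The cap is active in about $n^{1/4}$ directions.

## 4. Application to the number of principal components

For fixed $s$, each column costs about $\frac d2\log n$ in the ELBO, which no bounded spike can repay. We therefore take
$$\alpha=1,\qquad s^2=1/\sqrt{nd}.\tag{4.1}$$
This choice makes the cost of a superfluous column vanish at order $n$. It gives $p_n=1+\sqrt{\gamma_n}$, $\delta_n=0$ and $\beta=1+2\sqrt\gamma+2\gamma$.

The function $J_1$ is continuous, positive and nonincreasing, so the equation $\frac\pi3\zeta^{3/2}=J_1(\zeta)$ has a unique root $\zeta_*$. Numerically, $\zeta_*\approx0.8$. Put
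$$h_*=\zeta_*^{1/2}\big(\gamma(1+2\sqrt\gamma+2\gamma)\big)^{1/4}.$$

**Theorem 3.** *Suppose that the Assumption and (4.1) hold, with $h_{k+1}=h$ and $h_j=0$ for $j\ge k+2$. Let $\hat K$ maximize $\mathrm{ELBO}(K)$ over $0\le K\le\bar K$, where $\bar K>k$ is fixed. With probability tending to one,*
$$\hat K=k\quad\text{if }h<h_*,\qquad\qquad \hat K=k+1\quad\text{if }h>h_*.$$
*For every $h\ge0$, the Bayes factor satisfies*
$$n^{-1/4}\log\frac{Z_{k+1}}{Z_k}\longrightarrow\frac{h^3}{3\sqrt\gamma(1+\sqrt\gamma)^2}\quad\text{in probability.}$$

For $h=0$, the unpenalized ELBO recovers every fixed spike above $\sqrt\gamma$ and adds no other component. The margin of order one in Nakajima et al. (2015) thus shrinks to $h_*n^{-1/4}$. For $0<h<h_*$, the ELBO discards a true component that the evidence favours by a factor $e^{cn^{1/4}}$.

## Discussion

The gap is small for well separated components and grows polynomially for superfluous ones. It is large enough to prevent overfitting under (4.1), and it fixes the resolution of the criterion at $n^{-1/4}$, whereas outliers already appear at scale $n^{-1/3}$.

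Our asymptotic results concern the global maximum of the ELBO, a known noise level and a bounded range of ranks. Removing these restrictions remains open. The condition $\gamma\ne1$ is used only to quote eigenvalue rigidity.

## Appendix A. Proof of Theorem 1.

By rotation invariance, take $S$ diagonal. Write $N=\alpha n$ and $G=W^TW$, so that
$$\alpha\ell_n(W)=\tfrac N2\big[\mathrm{tr}\big(W^TSW(I+G)^{-1}\big)-\log\det(I+G)\big].$$
Rows are indexed by $i\le d$ and columns by $j,l\le K$. The letter $c$ denotes positive constants.

A polynomial $f$ of degree at most two in a Gaussian vector satisfies $\|f\|_4\le3\|f\|_2$ by hypercontractivity. The Paley–Zygmund inequality then gives
$$\mathbb E\min(1,f^2)\ge c\min(1,\mathbb Ef^2),\qquad \mathbb P(f\le\mathbb Ef)\ge c.\tag{A.1}$$

We compare both $\log Z_K$ and the ELBO with a saddle-point value $\Phi$, a finite-sample analogue of the spherical-integral formulas cited in the introduction. Let
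$$V(x)=\frac{x}{s^2(1-x)}-(N-d)\log(1-x),\qquad U(z)=\max_{x<1}\{Nzx-V(x)\}.$$
For $z>0$, let $p_z$ be the positive root of $p^2/s^2+(N-d)p=Nz$, and let $x(z)=1-1/p_z$. Then
$$V'(x)-Nz=\frac{x-x(z)}{1-x}\Big(\frac{p_z}{s^2(1-x)}+Nz\Big).\tag{A.2}$$
So the maximum is attained at $x(z)$, and $U'(z)=Nx(z)$ increases to $N$. The convex function
$$F_j(z)=U(z)-\sum_i\log\big(Ns^2(z-\lambda_{i\vee j})\big),\qquad z>\lambda_j,$$
has a unique minimizer $z_j$. Since $F_{j+1}'\ge F_j'$, we have $z_1\ge\dots\ge z_K$. Set
$$\Phi_j=\tfrac12F_j(z_j),\qquad\Phi=\sum_{j\le K}\Phi_j,\qquad x_j=x(z_j),\qquad t_{ij}=N(z_j-\lambda_{i\vee j}).$$
Stationarity gives $\sum_i1/t_{ij}=x_j<1$, hence $t_{ij}\ge t_{jj}>1$.

For a symmetric matrix $M$ with eigenvalues $1>\xi_1\ge\dots\ge\xi_K\ge0$, integrating (A.2) gives
$$\Psi(M):=\frac12\sum_j\big[V(\xi_j)+U(z_j)-Nz_j\xi_j\big]\ge\frac N4\sum_jz_j(\xi_j-x_j)^2.\tag{A.3}$$
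By Ky Fan's inequality,
$$\Psi_1(M):=\Psi(M)+\frac N2\sum_jz_j(\xi_j-M_{jj})\ge\Psi(M).$$
Let $\mathcal E$ be the logarithmic term in Theorem 1.

**Lemma 4.** *When maximizing $\mathcal L$ over $\mathcal F_K$ or over all laws, one may assume $\mathbb E_\rho\mathrm{tr}\,G\le Ks^2(d+N\lambda_1)$. For such $\rho$,*
$$\mathcal L(\rho)+\mathbb E_\rho\Psi\big(G(I+G)^{-1}\big)\le\Phi+\mathcal E.$$
*In particular, $\log Z_K\le\Phi+\mathcal E$.*

*Proof.* If $\rho_r$ is the law of $rW$, then
$$r\,\partial_r\mathcal L(\rho_r)\le dK+NK\lambda_1-s^{-2}\mathbb E_{\rho_r}\mathrm{tr}\,G.$$
Shrinking $W$ thus increases $\mathcal L$ until the moment condition holds.

The map $A=W(I+G)^{-1/2}$ has Jacobian $dA=\det(I+G)^{-(d+K+1)/2}dW$, by the polar decomposition (Muirhead, 1982, Chapter 2). With $\xi_j$ the eigenvalues of $A^TA$,
$$\int\frac{e^{\alpha\ell_n+\Psi(A^TA)}\,d\Pi_K}{\det(I+G)^{(K+1)/2}}=\frac{e^{\sum_jU(z_j)/2}}{(2\pi s^2)^{dK/2}}\int_{A^TA\prec I}e^{\frac N2(\mathrm{tr}A^TSA-\sum_jz_j\xi_j)}dA.$$
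Write $A=LO$, with $O$ orthogonal, $L_{ij}=0$ for $i<j$, and $L_{jj}>0$. Integrating out $O$ leaves the measure $\prod_j|\mathbb S^{K-j}|L_{jj}^{K-j}\,dL$. Use $\sum_jz_j\xi_j\ge\sum_{i,j}z_jL_{ij}^2$ and drop the constraint. The integral then factorizes into Gaussian integrals, where $L_{jj}$ is a radius in dimension $K-j+1$. The resulting bound is
$$e^\Phi\prod_jt_{jj}^{-(K+1-2j)/2}=e^\Phi\prod_{j<l}(t_{ll}/t_{jj})^{1/2}\le e^\Phi(1+N\lambda_1)^{K(K-1)/4},$$
because $t_{ll}\le t_{jj}+N\lambda_1$ and $t_{jj}>1$. Conclude with the Donsker–Varadhan formula and the bound $\mathbb E\log\det(I+G)\le K\log(1+s^2(d+N\lambda_1))$. ∎

For $\rho\in\mathcal F_K$ and a fixed orthogonal $O$, put $D=(I+\mathbb EG)^{-1/2}O$ and $Y=WD$. Let $C$ be the $dK\times dK$ covariance of $Y$, and
$$M=\mathbb EY^TY,\qquad T=\mathbb EY^TSY,\qquad\Delta=Y^TY-M,\qquad\Delta'=Y^TSY-T,$$
$$Q=\mathbb E\big[\mathrm{tr}\,T-\mathrm{tr}\big((T+\Delta')(I+\Delta)^{-1}\big)+\log\det(I+\Delta)\big].$$
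Let $\nu=\bigotimes_{i,j}\mathcal N(0,1/t_{ij})$ and $H=\mathrm{KL}(\mathrm{law}(Y),\nu)+\Psi_1(M)$.

**Lemma 5.** *We have $Q\le\mathbb E\,\mathrm{tr}(\Delta'\Delta)$ and*
$$\Phi-\mathcal L(\rho)=H+\frac N2Q-\frac N2\sum_{i<j}(\lambda_i-\lambda_j)\,\mathbb EY_{ij}^2.$$

*Proof.* Since $D^T(I+G)D=I+\Delta$ and $D^TD=I-M$,
$$\mathcal L(\rho)=\tfrac N2\mathrm{tr}\,T-\tfrac12\mathrm{tr}\,V(M)+\tfrac12\log\det(eC/s^2)-\tfrac N2Q.$$
The identity follows by substituting
$$\mathrm{tr}\,V(M)=2\Psi_1(M)+\sum_j\big(Nz_jM_{jj}-U(z_j)\big),$$
$$2\,\mathrm{KL}(\mathrm{law}(Y),\nu)=\sum_{i,j}\big(t_{ij}\mathbb EY_{ij}^2-\log t_{ij}\big)-\log\det(eC).$$
The inequality follows from $T+\Delta'\succeq0$, $(I+\Delta)^{-1}\succeq I-\Delta$ and $\log\det(I+\Delta)\le\mathrm{tr}\,\Delta$. ∎

**Trial distributions.** Given $0<v_{ij}\le1/t_{ij}$, let $a_j=x_j-\sum_iv_{ij}\ge0$. Take independent $Y_{ij}\sim\mathcal N(\sqrt{a_j}\mathbf 1_{i=j},v_{ij})$. Then $M=\mathrm{diag}(x_j)$ and $\Psi_1(M)=0$. The law of $W=Y(I-M)^{-1/2}$ belongs to $\mathcal F_K$, and
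$$2H=\sum_{i,j}\psi(t_{ij}v_{ij})+\sum_jt_{jj}a_j,\qquad t_{jj}a_j=\sum_i\frac{t_{jj}}{t_{ij}}(1-t_{ij}v_{ij}).\tag{A.4}$$
In particular, $2H\le-\sum_{i,j}\log(t_{ij}v_{ij})$.

**Upper bound.** Choose $v_{ij}=\min(\eta,1/t_{ij})$. Then $\mathrm{Var}(Y_{ij}Y_{il})\le2\eta\,\mathbb E(Y_{ij}^2+Y_{il}^2)$, so
$$Q\le\sum_{i,j,l}\lambda_i\mathrm{Var}(Y_{ij}Y_{il})\le4K^2\lambda_1\eta.$$
Lemma 5 gives
$$\Phi-\mathrm{ELBO}(K)\le\frac12\sum_{i,j}\log_+\frac1{\eta t_{ij}}+2K^2N\lambda_1\eta.\tag{A.5}$$
The first term is at most $K/(2\eta)$. Optimizing over $\eta$ and applying Lemma 4 proves the bound.

**Sharpness.** In the example, the posterior is rotation invariant. The variable $x=|W|^2/(1+|W|^2)$ has posterior density proportional to $x^{d/2-1}(1-x)^{-1}e^{nx-V(x)/2}$. For large $n$, this density is $n/4$-strongly log-concave, with mode $x_0\to1/2$. So $e^{cn(x-x_0)^2}$ has posterior mean at most $2$.

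Suppose that $\rho=\mathcal N(\mu,\Sigma)$ has divergence at most $\epsilon\sqrt n$ from the posterior, for a small fixed $\epsilon$. Donsker–Varadhan gives $\mathbb E_\rho(x-x_0)^2=O(\epsilon/\sqrt n)$. By (A.1),
$$\mathbb E_\rho|W|^2\to1,\qquad 2\|\Sigma\|_F^2\le\mathrm{Var}_\rho|W|^2=O(\epsilon/\sqrt n).$$
Thus $(\mathrm{tr}\,\Sigma)^2\le d\|\Sigma\|_F^2=O(\epsilon)$. Hence $\rho$ puts mass at least $1/2$ on the cone of half-angle $\pi/4$ around $\mu$. This cone has posterior mass at most $e^{-d/4}$. The divergence is then at least $d/8-\log2$, a contradiction. ∎

## Appendix B. Proof of Theorem 2.

### B.1. Spectral estimates and part (i)

Let $\mathrm{MP}_n$ be the Marchenko–Pastur law with ratio $\gamma_n$. With probability tending to one,
$$\sup_t\big|\#\{i:\lambda_i\ge t\}-d\,\mathrm{MP}_n([t,\infty))\big|\le n^{0.01},\tag{B.1}$$
and, for each fixed $j$, with $\epsilon_j=(\theta_j-\sqrt{\gamma_n})_+$ and $0/0=0$,
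$$|\lambda_j-\lambda_+-\epsilon_j^2/\theta_j|\le n^{0.01}\big(\sqrt{\epsilon_j/n}+n^{-2/3}\big).\tag{B.2}$$
The first estimate is eigenvalue rigidity (Bloemendal et al., 2014, Theorem 2.10) combined with interlacing. The second is Theorem 2.3 of Bloemendal et al. (2016), together with (B.1) for the non-outliers. From now on, we work with a deterministic sequence of spectra satisfying both.

Put $c_\gamma=\gamma^{1/4}/(1+\sqrt\gamma)^2$ and
$$f(z)=\frac{U(z)}n-\gamma_n\int\log\big(Ns^2(z-t)\big)\mathrm{MP}_n(dt).$$
Recall that
$$\int\frac{\mathrm{MP}_n(dt)}{z-t}=\frac1{\theta+\gamma_n}\quad\text{for }z=(1+\theta)(1+\gamma_n/\theta),\ \theta\ge\sqrt{\gamma_n}.\tag{B.3}$$
The function $f'$ is increasing, and $f'(\lambda_+)=\delta_n$. As $r\downarrow0$ and $n\to\infty$,
$$f'(\lambda_++r)-\delta_n\sim c_\gamma\sqrt r,\qquad\gamma_n\mathrm{MP}_n([\lambda_+-r,\lambda_+])\sim\frac{2c_\gamma}{3\pi}r^{3/2}.\tag{B.4}$$
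Let $\bar z_j=\max(\lambda_j,\lambda_+)+n^{-3/5}$. For bounded $z\ge\bar z_j$, integration by parts and (B.1) give
$$F_j(z)=nf(z)+O(n^{0.02}),\qquad F_j'(z)=nf'(z)+O(n^{0.61}).\tag{B.5}$$

In case (i), every $z_j$ exceeds $\lambda_++c$. For $j\le k$, this follows from $z_j>\lambda_j$. For $j>k$ and $\lim\delta_n<0$, it follows from $F_j'(\lambda_++c)<0$. So all but $O(1)$ of the $t_{ij}$ exceed $cn$, and the others exceed $1$. Lemma 4 and (A.5) with $\eta=1/(cn)$ prove (i).

Assume now that $\delta_n\ge0$. By (B.4) and (B.5), $F_j'(\bar z_j)\ge cn^{0.7}$, so $\lambda_j<z_j<\bar z_j$. Also $\lambda_K\ge\lambda_+-n^{-3/5}$. Therefore
$$t_{jj}\le2n^{2/5},\qquad x_j\le1-c,\qquad\alpha\sqrt{n/\beta}\,(z_j-\lambda_+)\to\zeta_j\quad(j>k).\tag{B.6}$$
Using (B.1) and then a dyadic sum, we get, uniformly in $\tau\ge n^{2/5}$,
$$\#\{i:t_{ij}\le\tau\}+\sum_i\min(1,\tau/t_{ij})^2=O(\tau^{3/2}n^{-1/2}).\tag{B.7}$$
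In particular, $\sum_i(t_{jj}/t_{ij})^2=O(n^{1/10})$.

### B.2. The evidence

**Lemma 6.** *$\log Z_K=\Phi+O(n^{1/20})$.*

*Proof.* Only the lower bound remains. The change of variables in Lemma 4 gives
$$Z_K\ge(2\pi s^2)^{-dK/2}\int_{A^TA\prec I}e^{\frac N2\mathrm{tr}A^TSA-\frac12\mathrm{tr}V(A^TA)}dA.$$
Let $u_j$ be the left singular vectors of $A$. Integrating out the right ones leaves the measure
$$c_K\prod_j\xi_j^{(d-K-1)/2}\prod_{j<l}(\xi_j-\xi_l)\,d\xi\,du_1\cdots du_K.$$
Here $c_K$ depends only on $K$, and $du_j$ is surface measure on the unit sphere of $\{u_1,\dots,u_{j-1}\}^\perp$.

We integrate one vector at a time, starting with $u_K$, as is usual for finite-rank spherical integrals. By interlacing, the compression of $S$ to $\{u_1,\dots,u_{j-1}\}^\perp$ has eigenvalues at least $\lambda_j,\dots,\lambda_d$. Polar coordinates then give
$$\int e^{N\xi_ju_j^TSu_j/2}du_j\ge2e^{Nz_j\xi_j/2}\,\xi_j^{(j+1-d)/2}\,\phi_j(\xi_j)\prod_{i\ge j}(2\pi/t_{ij})^{1/2},$$
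where $\phi_j$ is the density of $\sum_{i\ge j}\varepsilon_i^2/t_{ij}$ for independent standard Gaussians $\varepsilon_i$.

Restrict to $n(\xi_j-x_j)\in[2(K-j),2(K-j)+1]$. There the $\xi_j$ are $1/n$-separated, and $Nz_j\xi_j-V(\xi_j)=U(z_j)+O(1)$. Taking infima over these intervals,
$$\log Z_K\ge\Phi+\sum_j\inf\log\phi_j-O(\log n).$$
The sum $\chi=\sum_{i>j}\varepsilon_i^2/t_{ij}$ has mean $x_j-j/t_{jj}$, and $\mathrm{Var}(t_{jj}\chi)=O(n^{1/10})$. By (A.1) and Chebyshev's inequality, with probability at least $c$,
$$1\le t_{jj}(\xi_j-\chi)\le O(n^{1/20}).$$
On this event, the density of $\varepsilon_j^2/t_{jj}$ at $\xi_j-\chi$ is at least $e^{-O(n^{1/20})}$. So $\log\phi_j(\xi_j)\ge-O(n^{1/20})$. ∎

### B.3. Expansion of the ELBO

Let $K=k+q$, and let $e_1,\dots,e_d$ be the canonical basis. Call a sequence $\rho\in\mathcal F_K$ *regular* if, for all $j$:

- **(a)** $\mathbb E\,\mathrm{tr}\,G=O(1)$ and $\|\Sigma_j\|_F=O(n^{-3/8})$;
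- **(b)** $u^T\Sigma_ju=o(n^{-3/4})$ for $u\in\{e_l,\mu_l,S\mu_l:l\le K\}$.

Choose $O$ so that $\mathbb EY_{ij}=0$ for $i<j$, and write $v_{ij}=\mathrm{Var}\,Y_{ij}$. The covariance between columns $j$ and $l$ of $Y$ is $C_{jl}=\sum_mD_{mj}D_{ml}\Sigma_m$, a symmetric matrix.

**Lemma 7.** *For a regular sequence, $\Phi-\mathcal L(\rho)=H+O(n^{1/4})$. If also $H=O(n^{1/4})$, then*
$$\Phi-\mathcal L(\rho)=H+\frac{n\beta}4\sum_{j,l>k}\mathrm{tr}\big(C_{jj}C_{ll}+C_{jl}^2\big)+o(n^{1/4}).$$

*Proof.* By (b), the last term in Lemma 5 is $o(n^{1/4})$. For $B=I$ or $B=S-\lambda_+I$, Wick's formula and (b) give
$$\mathrm{Var}(Y_j^TBY_l)=\mathrm{tr}\big(BC_{jj}BC_{ll}+(BC_{jl})^2\big)+o(n^{-3/4}).\tag{B.8}$$
So $\Delta$ and $\Delta'$ are $O(n^{-3/8})$ in $L^2$, and in $L^4$ by hypercontractivity. As $I+\Delta\succeq D^TD\succeq cI$, a Taylor expansion gives
$$Q=\mathbb E\,\mathrm{tr}\big(\Delta'\Delta-T\Delta^2-\tfrac12\Delta^2\big)+O(n^{-9/8}).\tag{B.9}$$
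This proves the first claim.

Now let $H=O(n^{1/4})$. Talagrand's (1996) transport inequality couples $Y$ with $Y^0\sim\nu$ so that
$$\sum_{i,j}t_{ij}\,\mathbb E(Y_{ij}-Y^0_{ij})^2\le2\,\mathrm{KL}(\mathrm{law}(Y),\nu)=O(n^{1/4}).\tag{B.10}$$

*Step 1: the fluctuations come from the edge.* Let $\mathcal J=\{(i,j):i>K,\ t_{ij}\le n^{3/4}\}$. On $\mathcal J$, we have $j>k$ and $\lambda_i=\lambda_++o(1)$.

Since $C\preceq2\,\mathrm{Cov}(Y^0)+2\,\mathrm{Cov}(Y-Y^0)$, the principal block of $C$ on $\{t_{ij}>n^{3/4}\}$ has Frobenius norm $O(n^{-7/16}+n^{-1/2})$, by (B.7) and (B.10). The block on $\{i\le K\}$ is negligible by (b). Any positive semidefinite block matrix $E$ satisfies $\|E_{12}\|_F^2\le\|E_{11}\|_F\|E_{22}\|_F$. Hence $C$ differs from its $\mathcal J\times\mathcal J$ block by $o(n^{-3/8})$ in Frobenius norm. By (B.8),
$$\mathbb E\|\Delta'-\lambda_+\Delta\|_F^2=o(n^{-3/4}),\qquad\mathbb E\Delta_{jl}^2=o(n^{-3/4})\quad\text{if }\min(j,l)\le k.$$

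*Step 2: the lower $q\times q$ block of $M$.* Put $x_*=1-1/p$. By (A.3), the last $q$ eigenvalues of $M$ tend to $x_*$. In the identity
$$\sum_jz_j(\xi_j-M_{jj})=\sum_{j<K}(z_j-z_{j+1})\sum_{l\le j}(\xi_l-M_{ll}),$$
the left side is $o(1)$ and each term of the outer sum on the right is nonnegative. If $k\ge1$, then $z_k-z_{k+1}\ge c$. So in all cases the lower block has trace $qx_*+o(1)$. Its eigenvalues are at least $\xi_K=x_*+o(1)$. It therefore tends to $x_*I$.

*Step 3: the lower block of $T$.* For $k<l\le j$,
$$z_jM_{jl}-T_{jl}=\frac1N\sum_{i\ge j}t_{ij}\,\mathbb EY_{ij}Y_{il}+o(1),$$
because $\mathbb EY_{ij}^2=o(1)$ for $i<j$. In this sum $t_{ij}\le t_{il}$. By (B.10) and Cauchy–Schwarz, replacing $Y$ by $Y^0$ changes the sum by $O(n^{5/8})$. Thus the lower block of $T$ is $(\lambda_+x_*-\gamma/\alpha)I+o(1)$.

Inserting the three steps in (B.9) gives
$$\frac N2Q=\frac n2\Big(\frac{\alpha\lambda_+}p+\gamma-\frac\alpha2\Big)\sum_{j,l>k}\mathbb E\Delta_{jl}^2+o(n^{1/4}).$$
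The bracket tends to $\omega p+\alpha/2=\beta/2$, and (B.8) concludes. ∎

Define
$$R=\sum_{i>K}g_q\Big(\frac{t_{i,k+1}}{\sqrt{n\beta}},\dots,\frac{t_{iK}}{\sqrt{n\beta}}\Big).$$

**Lemma 8.** *$n^{-1/4}R\to\kappa J_q(\zeta_{k+1},\dots,\zeta_K)$.*

*Proof.* The function $g_q$ is continuous. Taking $y_j=\min(1,1/u_j)$ shows that $g_q(u)=O(\log(1+1/\min_ju_j^2))$.

The smallest argument in row $i$ is $w_i=t_{iK}/\sqrt{n\beta}$. By (B.6), the others are $w_i+\zeta_j-\zeta_K+o(1)$, uniformly in $i$. By (B.1) and (B.4), the counting measure of the $w_i$, divided by $n^{1/4}$, converges vaguely on $(0,\infty)$ to $\kappa\sqrt{(w-\zeta_K)_+}\,dw$.

It remains to control the tails, using (B.7). The rows with $t_{iK}\le n^{2/5}$ contribute $O(n^{1/10}\log n)$. The other rows with $w_i\notin[\epsilon,1/\epsilon]$ contribute $O(\sqrt\epsilon\,n^{1/4})$. ∎

**Lemma 9.** *$\Phi-\mathrm{ELBO}(K)=R+o(n^{1/4})$.*

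*Proof of the upper bound.* The minimizer in $g_q$ solves $1/y_j=u_j+y_j+\sum_ly_l$, so $y_j\le\min(1,1/u_j)$. Use the trial distribution with the following variances:

- for $i>K$ and $j>k$, $v_{ij}=y_j/\sqrt{n\beta}$, where $y$ is the minimizer for row $i$;
- for $i>K$ and $j\le k$, $v_{ij}=1/t_{ij}$;
- for $i\le K$, $v_{ij}=\min(1/n,1/t_{ij})$.

It satisfies (a) by (B.7) with $\tau=\sqrt n$, and (b) because $\mu_l$ is a multiple of $e_l$. The rows $i\le K$ contribute $O(\log n)$ to $\sum\psi(t_{ij}v_{ij})$, so this sum is $O(n^{1/4})$ by Lemma 8. Since $(1-u)^2\le2\psi(u)$ on $(0,1]$, Cauchy–Schwarz in (A.4) gives $t_{jj}a_j=O(n^{1/20+1/8})$. Lemma 7 now yields $\Phi-\mathcal L(\rho)=R+o(n^{1/4})$.

*Proof of the lower bound.* Take $\rho$ as in Lemma 4 with $\mathcal L(\rho)\ge\mathrm{ELBO}(K)-1$. By the bound just proved, Lemma 4 and (A.3), the eigenvalues $\xi_j$ of $G(I+G)^{-1}$ satisfy
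$$\mathbb E\sum_j(\xi_j-x_j)^2=O(n^{-3/4}).$$
Apply (A.1) to $\mathrm{tr}\,G-\sum_jx_j/(1-x_j)$. As $x_j\le1-c$, its second moment is $O(n^{-3/4})$. Since $\mathrm{Var}(\mathrm{tr}\,G)\ge2\sum_j\|\Sigma_j\|_F^2$, property (a) holds.

To obtain (b), we exchange covariance for entropy, in the spirit of Eldan (2020). Given $0\prec\Sigma_j'\preceq\Sigma_j$, draw independent $b_j\sim\mathcal N(0,\Sigma_j-\Sigma_j')$, and let $\rho_b=\bigotimes_j\mathcal N(\mu_j+b_j,\Sigma_j')$. Then
$$\mathbb E\mathcal L(\rho_b)=\mathcal L(\rho)-\Lambda,\qquad\Lambda=\frac12\sum_j\log\frac{\det\Sigma_j}{\det\Sigma_j'}.$$
Suppose that $\Lambda=o(n^{1/4})$. The variable $\Phi+\mathcal E-\mathcal L(\rho_b)$ is nonnegative, with mean $O(n^{1/4})$. By Markov's inequality, conditioning on $\{|b|^2\le\log n\,\mathbb E|b|^2\}$ multiplies this mean by at most $1+o(1)$. So some $b$ in that event has $\mathcal L(\rho_b)\ge\mathcal L(\rho)-o(n^{1/4})$.

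We replace $\rho$ by such a $\rho_b$ twice.

1. Cap the eigenvalues of each $\Sigma_j$ at $\eta=n^{-7/16}$. Then $\Lambda\le\sum_j\|\Sigma_j\|_F^2/\eta^2=O(n^{1/8})$ and $\mathbb E|b|^2\le\sum_j\|\Sigma_j\|_F^2/\eta=O(n^{-5/16})$.
2. Let $P$ project onto the span of the current vectors $e_l,\mu_l,S\mu_l$, $l\le K$. Take $\Sigma_j'=(\Sigma_j^{-1}+nP)^{-1}$. As $P$ has rank at most $3K$, we have $\Lambda=O(\log n)$ and $\mathbb E|b|^2=O(\eta)$. Moreover $\|P\Sigma_j'P\|\le1/n$.

Both operations preserve (a). After the second, the quantities in (b) are $O(1/n+\eta^2\log n)=o(n^{-3/4})$. We thus have a regular sequence with $\mathcal L(\rho)=\mathrm{ELBO}(K)-o(n^{1/4})$. The first part of Lemma 7 gives $H=O(n^{1/4})$, so the second part applies.

Hadamard's inequality and the symmetry of the $C_{jl}$ give
$$H\ge\frac12\sum_{i,j}\psi(t_{ij}v_{ij}),\qquad\sum_{j,l>k}\mathrm{tr}\big(C_{jj}C_{ll}+C_{jl}^2\big)\ge\sum_i\Big[\Big(\sum_{j>k}v_{ij}\Big)^2+\sum_{j>k}v_{ij}^2\Big].$$
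Minimizing row by row shows that $\Phi-\mathcal L(\rho)\ge R-o(n^{1/4})$. ∎

Lemmas 6, 8 and 9 prove the convergence in (ii).

### B.4. The constant

Let $g(u)=\min_y\{\psi(uy)+y^2/2\}$. By convexity and symmetry, $g_q(u,\dots,u)=\frac q2g(u/\sqrt{q+1})$. The minimizer $y\in(0,1)$ satisfies $u=1/y-y$, and then $g(u)=-\log(1-y^2)-y^2/2$. Integrating by parts,
$$\int_0^\infty g(u)\sqrt u\,du=\frac23\int_0^1y^{-1/2}(1+y^2)\sqrt{1-y^2}\,dy=\frac8{21}\,\mathrm B\big(\tfrac14,\tfrac32\big).$$
Multiplying by $\frac q2(q+1)^{3/4}$ gives $J_q(0,\dots,0)$. ∎

## Appendix C. Proof of Theorem 3.

Under (4.1), $ns^2=\gamma_n^{-1/2}$ and $x(\lambda_+)=\sqrt{\gamma_n}/(1+\sqrt{\gamma_n})$. Hence
$$U(\lambda_+)/n=\sqrt{\gamma_n}-(1-\gamma_n)\log(1+\sqrt{\gamma_n}).$$
Integrating (B.3) gives
$$\gamma_n\int\log(\lambda_+-t)\,\mathrm{MP}_n(dt)=\sqrt{\gamma_n}+\tfrac{\gamma_n}2\log\gamma_n-(1-\gamma_n)\log(1+\sqrt{\gamma_n}).$$
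So $f(\lambda_+)=0$. Since $\delta_n=0$, (B.4) yields $f(\lambda_++r)\sim\frac23c_\gamma r^{3/2}$.

By convexity,
$$0\le F_j(\bar z_j)-2\Phi_j\le2n^{-3/5}F_j'(\bar z_j).$$
The right side is $O(n^{2/5})$ for $j\le k$ and $O(n^{3/20})$ for $j>k$. By (B.2) and (B.5), we obtain $\Phi_j\ge cn$ for $j\le k$, and
$$n^{-1/4}\Phi_j\to\frac{h_j^3}{3\sqrt\gamma(1+\sqrt\gamma)^2}=\frac\pi3\kappa\,\zeta_j^{3/2}\qquad(j>k).$$
With Lemma 6, this proves the statement on the Bayes factor.

Lemma 6 and Theorem 2(i) show that the ELBO increases strictly up to $K=k$. For $q\ge1$, Theorem 2(ii) gives
$$\frac{\mathrm{ELBO}(k+q)-\mathrm{ELBO}(k)}{\kappa\,n^{1/4}}\longrightarrow\frac\pi3\zeta_{k+1}^{3/2}-J_q(\zeta_{k+1},0,\dots,0).$$
Since $(\sum_jy_j)^2\ge\sum_jy_j^2$, we have
$$J_q(\zeta,0,\dots,0)\ge J_1(\zeta)+(q-1)J_1(0).$$
The limit is therefore strictly largest at $q=1$. There it is positive when $\zeta_{k+1}>\zeta_*$ and negative when $\zeta_{k+1}<\zeta_*$. These conditions are $h>h_*$ and $h<h_*$. ∎
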